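# One Random Key Suffices: A Short Proof of the Rate-Distortion Theorem for Membership Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo and Li (2026) determined how much memory is needed to test membership in a sparse set under general error metrics. The cost per key is the least KL divergence between admissible score distributions on keys and non-keys. We give a short proof of their theorem. For the lower bound, we pad $n$ independent samples to a key set, which reduces the problem to a single random key without loss. For the upper bound, we store a table of independent scores, whose cost takes one line to bound. Both estimates hold for every key set size and universe size, and one compactness argument joins them. A union bound turns the table into a finite bit string. The proof uses no binomial asymptotics, support reduction, or method of types.

## 1 Introduction

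A language model cannot infer an arbitrary fact, such as a phone number, from other facts. Such facts are therefore a basic test case for theories of *hallucination* (Kalai et al., 2025). Guo and Li (2026) model their storage as *membership testing*. A set $\mathcal K$ of $n$ keys in a universe of size $u$ is compressed into a memory state, from which every element receives a score in $[0,1]$. Bloom filters (Bloom, 1970) are an example with binary scores.

Their main theorem says that, as $p=n/u\to0$, the optimal memory per key is the minimum of $\mathrm{KL}(\mu_K\|\mu_N)$ over key and non-key score distributions that meet the error constraints. From this they deduce that memory-optimal models must give high scores to some false statements.

Their proof treats $\mathcal K$ as a string of $u$ dependent bits. It first solves a rate-distortion problem at each fixed density $p$, which requires a reduction to finite alphabets and a type-covering argument. It then studies the solution as $p\to0$. The final answer, however, is $n$ copies of one divergence, which suggests a question:

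> *Can the theorem be proved one key at a time, without first solving the problem at positive density?*

We show that it can.

### 1.1 Our contributions

**Two finite inequalities.** We derive the theorem from the following pair of bounds.

**Theorem 1.1** (Informal, Lemmas 3.4 and 3.5). *For all $1\le n<u$, the least memory $B$ of a tester with score distributions $\mu$ on keys and $\nu$ on non-keys satisfies*
$$
\mathrm{KL}\big(\mu\,\|\,p\mu+(1-p)\nu\big)\;\le\;\frac Bn\;\le\;\mathrm{KL}(\mu\|\nu).
$$

The left side measures how well the memory distinguishes a random key from a random element of the universe. The right side is the cost of changing one entry of a random table from $\nu$ to $\mu$.

**A shorter proof of the full theorem.** Section 3 proves the main theorem of Guo and Li, namely their Theorems 3.1 and 3.2. The two proofs compare as follows.

| Step | Guo and Li (2026, Appendix B) | This paper |
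|---|---|---|
| Lower bound | Entropy of $u$ membership bits, concavity of conditional entropy, an estimate of $\binom un$ | Entropy of $n$ independent samples |
| Achievability | Carathéodory reduction to five scores, typical sequences, type covering | Additivity of KL, plus a union bound if a finite bit string is wanted |
| Sparse limit | Regularity at $p=0$ of an auxiliary functional $F_p$, then compactness | Compactness |

The conclusion is also slightly stronger. The lower bound does not need $n\to\infty$. It is attained along every sequence with $n/u\to0$, with no slack in the errors.

**The first-order term.** Guo and Li also find the correction of order $p$, using an envelope theorem. Appendix A obtains it by comparing two minimizers. The proof of the main theorem does not use this appendix.

### 1.2 Related work

The model and Theorems 3.1–3.3 are due to Guo and Li (2026), and we keep their compactness argument. The left side of Theorem 1.1 is one of the two terms of their functional $F_p$, and it is the term they use to prove semicontinuity at $p=0$. Their Lemma 3.4 thus implies our lower bound on $B$ up to an additive $\frac12\log(8n)$. Our contribution is the direct route to both bounds.

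We know of no earlier proof of the full theorem other than theirs. Xu et al. (2026) work with the same functional to bound false-positive rates, and point out a connection with capacity per unit cost. Wang et al. (2026) study a different model, in which stored answers are compressed. For filters, earlier space bounds include those of Carter et al. (1978), Pagh and Rodler (2001), and Hurley and Waldvogel (2007).

Our tools have classical sources. Inequality (2) below is known: it is an averaged form of *entropic independence* for uniform $n$-sets, a special case of results of Cryan et al. (2019) and Anari et al. (2021). We prove it directly by coupling sampling with and without replacement. Luh and Pippenger (2011) and Ben-Hamou et al. (2018) use couplings of this kind for comparison inequalities in the style of Hoeffding (1963).

The random table is a test channel in the sense of Shannon (1959). Measuring its cost against the non-key distribution follows the treatment of a free input symbol by Verdú (1990). Lemma 3.6 combines random coding with the usual change of measure from hypothesis testing. Lapidoth et al. (2011, Theorem 3) already draw codewords from the non-key distribution in a one-sided binary covering problem.

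## 2 Preliminaries

Logarithms are in base 2. We write $\mathcal P$ for the set of Borel probability measures on $[0,1]$. Throughout, $1\le n<u$ and $p=n/u$.

**Definition 2.1** (Membership tester). A tester $\mathcal M$ consists of two randomized maps. The map $\mathsf{Init}$ sends an $n$-subset of $[u]$ to a state $W$. The map $\mathsf{Query}$ sends a pair $(i,W)$, with $i\in[u]$, to a score in $[0,1]$. For a uniformly random $n$-set $\mathcal K$ and $W=\mathsf{Init}(\mathcal K)$, the **memory budget** is
$$B(\mathcal M)=I(W;\mathcal K).$$
The **score distributions** $\mu_K(\mathcal M)$ and $\mu_N(\mathcal M)$ are the laws of $\mathsf{Query}(i,W)$ when $i$ is uniform in $\mathcal K$ and in $[u]\setminus\mathcal K$, respectively.

**Remark 2.2** (Shared randomness and symmetry). A seed $R$ shared by the two maps is treated as part of the state $W=(R,W')$. The seed itself is free, since $I(W;\mathcal K)=I(W';\mathcal K\mid R)\le H(W')$. This convention is implicit in the data-processing step of Guo and Li. Without it, a one-time pad would reduce the budget to zero.

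Guo and Li also take testers to be *permutation-invariant*, meaning that the law of a score depends only on whether the query is a key. Our lower bound does not need this. A shared random relabelling of $[u]$ makes any tester invariant without changing its budget or score distributions.

**Definition 2.3** (Error constraints). Given error metrics $d^K,d^N:[0,1]\to[0,\infty]$ and levels $\varepsilon_K,\varepsilon_N\in[0,\infty)$, let
$$
\mathcal C(\varepsilon_K,\varepsilon_N)=\Big\{(\mu,\nu)\in\mathcal P^2:\ \int d^K\,d\mu\le\varepsilon_K,\ \int d^N\,d\nu\le\varepsilon_N\Big\}.
$$
A tester **achieves errors** $(\varepsilon_K,\varepsilon_N)$ if $(\mu_K(\mathcal M),\mu_N(\mathcal M))$ lies in this set.

**Assumption 2.4.** Both metrics are lower semicontinuous, and $d^K(1)=d^N(0)=0$.

Guo and Li further assume that some score has finite error under both metrics. We do not need this.

Besides basic properties of entropy, we use three textbook facts (Polyanskiy and Wu, 2025; see Villani, 2009, for the weak topology).

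- **(F1) Data processing.** Applying the same Markov kernel to both arguments cannot increase KL divergence. For a Markov chain $X\to Y\to Z$, we have $I(X;Z)\le I(Y;Z)$.
- **(F2) Two identities.** KL divergence is additive over product measures. If $X$ takes finitely many values, then for every probability measure $Q$,
$$\mathbb E_X\,\mathrm{KL}(P_{Y|X}\|Q)=I(X;Y)+\mathrm{KL}(P_Y\|Q).$$
- **(F3) Weak convergence.** The space $\mathcal P$ is compact in the weak topology, which is metrized by the Wasserstein-1 distance. KL divergence is jointly lower semicontinuous. The map $\mu\mapsto\int f\,d\mu$ is lower semicontinuous whenever $f:[0,1]\to[0,\infty]$ is.

## 3 A Short Proof of the Rate-Distortion Theorem

Fix metrics satisfying Assumption 2.4 and levels $\varepsilon_K,\varepsilon_N\ge0$. Put
$$
\mathcal C=\mathcal C(\varepsilon_K,\varepsilon_N),\qquad D=\min_{(\mu,\nu)\in\mathcal C}\mathrm{KL}(\mu\|\nu)\in[0,\infty].
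$$
The minimum exists by (F3), because $\mathcal C$ is compact and contains the pair of point masses $(\delta_1,\delta_0)$.

Call a sequence of testers $\mathcal M_j$, with sizes $n_j<u_j$, **admissible** if $\mathcal M_j$ achieves errors $(\varepsilon_{K,j},\varepsilon_{N,j})$ with
$$\limsup_j\varepsilon_{K,j}\le\varepsilon_K,\qquad \limsup_j\varepsilon_{N,j}\le\varepsilon_N.$$
The next three theorems are numbered as in Guo and Li (2026). The first identifies the optimal memory.

**Theorem 3.1.**

*(a) Every admissible sequence with $n_j/u_j\to0$ satisfies $\liminf_j B(\mathcal M_j)/n_j\ge D$.*

*(b) For all $n<u$, some permutation-invariant tester achieves errors $(\varepsilon_K,\varepsilon_N)$ with $B(\mathcal M)\le nD$. Hence the bound in (a) is attained along every sequence of sizes with $n_j/u_j\to0$.*

The second describes the scores of optimal testers.

**Theorem 3.2.** *Suppose that $(\mu^*,\nu^*)$ is the only minimizer of KL divergence on $\mathcal C$. If an admissible sequence has $n_j/u_j\to0$ and $\limsup_j B(\mathcal M_j)/n_j=D$, then $\mu_K(\mathcal M_j)\to\mu^*$ and $\mu_N(\mathcal M_j)\to\nu^*$ in Wasserstein-1 distance.*

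The third is a refinement for small positive density.

**Theorem 3.3.** *Suppose that the minimizer $(\mu^*,\nu^*)$ is unique, that $\mathcal X=\operatorname{supp}\nu^*$ is finite, and that $\chi^2(\mu^*\|\nu^*)<\infty$. For rational $p\in(0,\frac12]$, consider admissible sequences with scores in $\mathcal X$, $n_j/u_j=p$, and $n_j\to\infty$. Among these, $\liminf_j B(\mathcal M_j)/n_j$ attains a least value $R_p$, and*
$$
R_p=D-\frac{\chi^2(\mu^*\|\nu^*)}{2\ln2}\,p+o(p)\qquad\text{as }p\to0.
$$

The following subsections prove Theorems 3.1 and 3.2 in full. Theorem 3.3 is proved in Appendix A.

### 3.1 Lower bound from one random key

**Lemma 3.4.** *Every tester $\mathcal M$ with score distributions $(\mu,\nu)$ satisfies*
$$
B(\mathcal M)\ge n\,\mathrm{KL}\big(\mu\,\|\,p\mu+(1-p)\nu\big).\tag{1}
$$

*Proof.* Draw $J_1,\dots,J_n$ independently and uniformly from $[u]$, allowing repetitions. Choose $\mathcal K$ uniformly among the $n$-sets that contain all of them, and let $W=\mathsf{Init}(\mathcal K)$.

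For each $t$, the law of $(J_t,\mathcal K)$ is invariant under permutations of $[u]$. These act transitively on the pairs $(i,S)$ with $i\in S$ and $|S|=n$, so the law is uniform on such pairs. Thus $\mathcal K$ is a uniform $n$-set and each $J_t$ is a uniform key.

Since $(J_1,\dots,J_n)\to\mathcal K\to W$ is a Markov chain, (F1) and subadditivity of conditional entropy give
$$
I(\mathcal K;W)\ \ge\ I(J_1,\dots,J_n;W)\ \ge\ n\log u-\sum_{t=1}^nH(J_t\mid W)\ =\ n\,I(J_1;W).\tag{2}
$$

Now apply $\mathsf{Query}$ to both arguments of
$$I(J_1;W)=\mathrm{KL}(P_{J_1,W}\,\|\,P_{J_1}\otimes P_W).$$
Under the joint law, the query is a uniform key, so its score has law $\mu$. The product law is realized by a uniform query independent of $(\mathcal K,W)$. Given $(\mathcal K,W)$, that query is a uniform key with probability $p$ and a uniform non-key otherwise. Its score therefore has law $p\mu+(1-p)\nu$, and (F1) gives (1). ∎

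### 3.2 Achievability from a random table

Fix $\mu,\nu\in\mathcal P$. For an $n$-set $S$, let $P_S$ be the law of a table in $[0,1]^u$ with independent entries, distributed as $\mu$ on $S$ and as $\nu$ elsewhere.

**Lemma 3.5.** *For all $n<u$, some permutation-invariant tester has score distributions $(\mu,\nu)$ and $B(\mathcal M)\le n\,\mathrm{KL}(\mu\|\nu)$.*

*Proof.* Let $\mathsf{Init}(S)$ draw $W\sim P_S$, and let $\mathsf{Query}(i,W)=W_i$. Every key has score law $\mu$, and every non-key has score law $\nu$. The products $P_S$ and $\nu^{\otimes u}$ agree outside the $n$ factors indexed by $S$, so (F2) gives
$$
I(W;\mathcal K)\ \le\ \mathbb E_{\mathcal K}\,\mathrm{KL}(P_{\mathcal K}\|\nu^{\otimes u})\ =\ n\,\mathrm{KL}(\mu\|\nu).\qquad∎
$$

This is all that Theorem 3.1 requires, since the budget is a mutual information. The construction of Guo and Li has the further property that its state is a short bit string. The next lemma recovers this property from the same computation.

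**Lemma 3.6.** *Fix $(\mu,\nu)\in\mathcal C$, $0\le r<\infty$, and $\eta>0$. The following holds for all sufficiently large $n$ and all $u\ge2n$. If some law $Q$ on tables has $\mathrm{KL}(P_S\|Q)\le nr$ for every $S$, then a deterministic tester achieves errors $(\varepsilon_K+\eta,\varepsilon_N+\eta)$ with a state of at most $n(r+\eta)+\log\log u$ bits.*

*Proof.* Let $G_S$ be the set of tables on which $d^K$ averages at most $\varepsilon_K+\eta$ over $S$, and $d^N$ averages at most $\varepsilon_N+\eta$ outside $S$. The number $a=P_S(G_S)$ does not depend on $S$. Under $P_S$, each average has at least $n$ i.i.d. integrable terms. By the weak law of large numbers, $a\to1$ as $n\to\infty$, uniformly in $u\ge2n$.

Apply (F1) to the indicator of $G_S$. Since binary entropy is at most $1$,
$$
nr\ \ge\ a\log\frac1{Q(G_S)}-1,\qquad\text{so}\qquad Q(G_S)\ \ge\ b:=2^{-(nr+1)/a}.
$$
Draw $m=\lceil (n\log u)/b\rceil$ independent tables from $Q$. The probability that they all miss some $G_S$ is at most $u^ne^{-bm}<1$. Hence some list of $m$ tables meets every $G_S$.

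Fix such a list. On input $S$, store the index of its first table in $G_S$, and answer queries from that table. The index takes
$$\lceil\log m\rceil\le (nr+1)/a+\log n+\log\log u+2$$
bits, which is within the claimed bound for large $n$. ∎

When $D<\infty$, take a minimizer $(\mu,\nu)$, $Q=\nu^{\otimes u}$, and $r=D$, and let $\eta\to0$ slowly. This gives admissible testers with $nD+o(n)$ stored bits whenever $n\to\infty$, $u\ge 2n$, and $\log\log u=o(n)$.

### 3.3 Passing to the sparse limit

*Proof of Theorems 3.1 and 3.2.* Lemma 3.5, applied to a minimizer, gives the tester in Theorem 3.1(b).

Now take an admissible sequence with $p_j=n_j/u_j\to0$ and score distributions $(\mu_j,\nu_j)$. Suppose that $(\mu_j,\nu_j)\to(\mu,\nu)$ along a subsequence. Then $(\mu,\nu)\in\mathcal C$ by (F3), and $p_j\mu_j+(1-p_j)\nu_j\to\nu$. Along this subsequence, (F3) and Lemma 3.4 give
$$
D\ \le\ \mathrm{KL}(\mu\|\nu)\ \le\ \liminf_j\mathrm{KL}\big(\mu_j\,\|\,p_j\mu_j+(1-p_j)\nu_j\big)\ \le\ \liminf_j\frac{B(\mathcal M_j)}{n_j}.\tag{3}
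$$
By compactness, we can choose such a subsequence along which $B(\mathcal M_j)/n_j$ tends to the lower limit of the whole sequence. This proves Theorem 3.1(a).

Under the hypotheses of Theorem 3.2, the right side of (3) is at most $D$ for every convergent subsequence. Every limit point of $(\mu_j,\nu_j)$ is therefore a minimizer, and so equals $(\mu^*,\nu^*)$. By compactness, the whole sequence converges to this pair weakly, hence in Wasserstein-1 distance. ∎

The argument covers $\varepsilon_K=0$, $\varepsilon_N=0$, and $D=\infty$ without change.

## 4 Hallucination in a Finite Universe

Lemma 3.4 also applies to a single model of fixed size. Regard keys as facts, and suppose that a decision rule based on the score accepts facts with probability $\alpha>0$ and non-facts with probability $\beta$. The model and the rule together form a tester with binary scores. Writing $h$ for binary entropy, we get
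$$
\frac{B(\mathcal M)}n\ \ge\ \mathrm{KL}\big(\mathrm{Bern}(\alpha)\,\|\,\mathrm{Bern}(p\alpha+(1-p)\beta)\big)\ \ge\ \alpha\log\frac1{\beta+p}-h(\alpha).
$$
Thus the hallucination rate satisfies
$$
\beta\ \ge\ 2^{-(B(\mathcal M)/n+h(\alpha))/\alpha}-p
$$
for all $n<u$. This is a finite form of the sparse-limit bound of Xu et al. (2026, Theorem 3.3). For $\alpha=1$ and $p\to0$, it gives the $\log(1/\beta)$ bits per key of Carter et al. (1978).

## Appendix A. Proof of Theorem 3.3

This theorem concerns positive density, so here we use the functional of Guo and Li. Let $\mu,\nu$ be distributions on $\mathcal X$, and put $\rho=p\mu+(1-p)\nu$. Let $Z\sim\mathrm{Bern}(p)$, and let $Y$ have law $\mu$ given $Z=1$ and law $\nu$ given $Z=0$. Define
$$F_p(\mu,\nu)=I(Z;Y)/p.$$
This is continuous in $(\mu,\nu)$ because $\mathcal X$ is finite. Using (F2) with $Q=\rho$ and then with $Q=\nu$,
$$
F_p(\mu,\nu)=\mathrm{KL}(\mu\|\rho)+\frac{1-p}p\,\mathrm{KL}(\nu\|\rho)=\mathrm{KL}(\mu\|\nu)-\frac1p\,\mathrm{KL}(\rho\|\nu),\tag{4}
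$$
where the last equality holds whenever $\nu$ is positive on $\mathcal X$.

Let $\mathcal C_{\mathcal X}$ be the compact set of pairs in $\mathcal C$ supported in $\mathcal X$. It contains $(\mu^*,\nu^*)$, since $\chi^2(\mu^*\|\nu^*)<\infty$ forces $\mu^*\ll\nu^*$. Let $(\mu^p,\nu^p)$ minimize $F_p$ on $\mathcal C_{\mathcal X}$.

**Step 1: $R_p=F_p(\mu^p,\nu^p)$.** By additivity and (4), we have $\mathrm{KL}(P_S\|\rho^{\otimes u})=nF_p(\mu,\nu)$. By (F2), the random table for $(\mu^p,\nu^p)$ therefore has budget at most $nF_p(\mu^p,\nu^p)$. Lemma 3.6, with $Q=\rho^{\otimes u}$, gives the same rate in stored bits.

For the converse we condense the argument of Guo and Li. Take any tester with scores in $\mathcal X$. Let $Z_i=\mathbf 1\{i\in\mathcal K\}$, let $J$ be an independent uniform element of $[u]$, and let $Y=\mathsf{Query}(J,W)$. Then
$$
H(\mathcal K\mid W)\le\sum_{i=1}^uH(Z_i\mid W)=uH(Z_J\mid J,W)\le uH(Z_J\mid Y).
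$$
Since $n$ is the mode of $\mathrm{Bin}(u,p)$, we have $\binom un p^n(1-p)^{u-n}\ge1/(u+1)$. Equivalently, $H(\mathcal K)\ge uH(Z_J)-\log(u+1)$. Subtracting,
$$
B(\mathcal M)\ge nF_p\big(\mu_K(\mathcal M),\mu_N(\mathcal M)\big)-\log(u+1).
$$
For fixed $p$, the last term is $o(n)$. Along an admissible sequence, every limit point of the score distributions lies in $\mathcal C_{\mathcal X}$. Continuity of $F_p$ now gives $\liminf_j B(\mathcal M_j)/n_j\ge F_p(\mu^p,\nu^p)$.

**Step 2: expansion at $p=0$.** The two expressions in (4) give
$$
\mathrm{KL}\big(\mu^p\,\|\,p\mu^p+(1-p)\nu^p\big)\le R_p\le F_p(\mu^*,\nu^*)\le D.
$$
As in (3), every limit point of $(\mu^p,\nu^p)$ as $p\to0$ minimizes KL divergence on $\mathcal C$. Hence $(\mu^p,\nu^p)\to(\mu^*,\nu^*)$.

Near $(\mu^*,\nu^*)$, the function $g(x)=\mu(x)/\nu(x)-1$ is uniformly bounded on $\mathcal X$. It satisfies
$$\rho=(1+pg)\nu,\qquad \mathbb E_\nu\, g=0,\qquad \mathbb E_\nu\, g^2=\chi^2(\mu\|\nu).$$
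Substituting $(1+t)\ln(1+t)=t+t^2/2+O(|t|^3)$ into the last expression in (4) gives
$$
F_p(\mu,\nu)=\mathrm{KL}(\mu\|\nu)-\frac{\chi^2(\mu\|\nu)}{2\ln2}\,p+O(p^2),
$$
uniformly near $(\mu^*,\nu^*)$. Apply this at $(\mu^p,\nu^p)$, where $\mathrm{KL}(\mu^p\|\nu^p)\ge D$, and at $(\mu^*,\nu^*)$:
$$
D-\frac{\chi^2(\mu^p\|\nu^p)}{2\ln2}\,p-O(p^2)\ \le\ R_p\ \le\ D-\frac{\chi^2(\mu^*\|\nu^*)}{2\ln2}\,p+O(p^2).
$$
Since $\chi^2(\mu^p\|\nu^p)\to\chi^2(\mu^*\|\nu^*)$, the theorem follows. ∎
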